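# The Exact Maximum of the Expected Missing Mass under an Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berend, Kontorovich and Zagdanski (2017) asked how large the expected missing mass of a sample of size $t$ can be when the entropy is at most $h$. They showed that an optimal measure has atoms of at most four sizes, and left open whether four sizes occur. We prove that, for all $t$ and $h$, every locally optimal measure has atoms of at most two sizes, and in fact all its atoms but one are equal. This is best possible, and it expresses the maximum as the largest member of an explicit finite list. We also find, for every $t$, the best constant in their bound on the expected missing mass. For fixed $h$, we show that the maximum is $h/(\ln t+\ln\ln t+2+o(1))$.

**Keywords:** missing mass; entropy; extremal distributions; sampling

## 1. Introduction

Let $\mathbf p=(p_i)_{i\in S}$ be a probability measure on $S=[n]=\{1,\dots,n\}$ or on $S=\mathbb N$. We call its non-zero entries *atoms*. The *missing mass* $U_t$ is the total probability of the points that are absent from an independent sample of size $t\ge1$. Its expectation and the entropy of $\mathbf p$ are

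$$\mathbb E_{\mathbf p}U_t=\sum_{i\in S}p_i(1-p_i)^t,\qquad H(\mathbf p)=\sum_{i\in S}p_i\ln\frac1{p_i}.$$

The study of $U_t$ goes back to Good and Turing [1]. Berend and Kontorovich [2] maximized $\mathbb E_{\mathbf p}U_t$ over all measures on $[n]$, and found that a maximizer has $n-1$ equal atoms and one that is at least as heavy. On $\mathbb N$ the supremum is $1$ unless $\mathbf p$ is restricted. Berend, Kontorovich and Zagdanski [3] therefore posed, for $h>0$, the problem

$$\text{maximize }\ \mathbb E_{\mathbf p}U_t\quad\text{subject to}\quad H(\mathbf p)\le h. \tag{1}$$

Write $M(t,h)$ for its value when $S=\mathbb N$. The results of [3] include the following.

1. For $S=[n]$, a local maximizer has atoms of at most four sizes. Whether four sizes occur was left open.
2. For $S=\mathbb N$, the maximum is attained, and every maximizer has finite support and entropy exactly $h$.
3. We have $M(t,h)\le h/\sum_{j=1}^{2t-1}j^{-1}$. For fixed $h$ and $\alpha>1$, we have $M(t,h)\ge h/(\alpha\ln t)$ for all large $t$.

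The maximizer was identified in [3] only for $t=1$. That case is equivalent to a theorem of Harremoës and Topsøe [4] on entropy and the index of coincidence. Similar extremal results hold for Rényi entropies [5,6], and general versions are due to Berry and Sanders [7] and, for power-sum constraints, to Cîrtoaje [8]. The general theory needs a convexity hypothesis. For $f(x)=x(1-x)^t$ it asks that $f'$ be convex or concave as a function of $\ln x$, and this fails for every $t\ge2$. We know of no later improvement of the results of [3].

Here we solve (1) for all $t$. We start from the Lagrangian of [3] and use the familiar perturbation of three atom sizes that preserves mass and entropy (see, for example, [6]). The new step is to show that the second variation along this perturbation is positive at every critical point with three sizes.

## 2. Main Results

Our main result answers the question left open in [3]. Local maxima are taken with respect to the $\ell_1$ metric.

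**Theorem 1.** *Let $S=[n]$ or $S=\mathbb N$, and let $\mathbf p$ be a local maximizer of (1). Then all atoms of $\mathbf p$, with at most one exception, are equal.*

The number of sizes cannot be reduced further: if $S=\mathbb N$ and $e^h$ is not an integer, then a maximizer has entropy $h$ and so is not uniform.

To list the measures that Theorem 1 allows, put $m=\lceil e^h\rceil-1$. A measure with one atom $c$ and $k$ further equal atoms has entropy

$$\mathcal H_k(c)=c\ln\frac1c+(1-c)\ln\frac{k}{1-c}.$$

This function increases from $\ln k$ to $\ln(k+1)$ on $[0,\frac1{k+1}]$, and then decreases to $0$. Up to permutation, the measures of this form with entropy $h$ are therefore:

- a single measure $\mathbf q$ with $0<c\le\frac1{k+1}$, for which $k=m$;
- for each integer $k\ge m$, a single measure $\mathbf p_k$ with $c\ge\frac1{k+1}$.

Thus $\mathbf q$ has one "light" atom, and $\mathbf p_k$ has one "heavy" atom.

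**Theorem 2.** *Let $S=\mathbb N$ and $k^*=\max\{m,\lceil ht\rceil+1\}$. Up to permutation, every maximizer of (1) is one of $\mathbf q,\mathbf p_m,\dots,\mathbf p_{k^*}$. Hence*

$$M(t,h)=\max\big\{\mathbb E_{\mathbf q}U_t,\ \mathbb E_{\mathbf p_m}U_t,\dots,\mathbb E_{\mathbf p_{k^*}}U_t\big\}.$$

The list has at most $\lceil ht\rceil+2$ members, each found by solving one scalar equation. We do not give a closed formula for the best index.

**Remark 1.** The same answer holds on $[n]$ when $n>k^*$. For smaller $n$, Theorem 1 shows that a maximizer of entropy $h$ is $\mathbf q$ or some $\mathbf p_k$ with $k<n$. A maximizer of smaller entropy is a local maximizer of the unconstrained problem treated in [2].

Next we determine all upper bounds on $\mathbb E_{\mathbf p}U_t$ that are increasing affine functions of the entropy. For $t=1$ these are the linear inequalities of [4].

**Theorem 3.** *For every $t\ge1$, every $\lambda>0$ and every $\mathbf p$,*

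$$\mathbb E_{\mathbf p}U_t\le\lambda H(\mathbf p)+\max_{j\in\mathbb N}\Big\{\Big(1-\frac1j\Big)^t-\lambda\ln j\Big\}.$$

*Equality holds exactly for the uniform measures on $j$ points, with $j$ attaining the maximum.*

**Corollary 1.** *The smallest constant $\lambda_t$ such that $M(t,h)\le\lambda_th$ for all $h$ is*

$$\lambda_t=\max_{j\ge2}\frac{(1-1/j)^t}{\ln j}.$$

*As $t\to\infty$, we have $1/\lambda_t=\ln t+\ln\ln t+1+o(1)$.*

For example, $\lambda_2=0.4057\ldots$, whereas [3] gives $6/11=0.5454\ldots$. For fixed $h$ we can be more precise.

**Theorem 4.** *Fix $h>0$, and let $W>1$ solve $W-\ln W=1+\ln t$. As $t\to\infty$,*

$$\frac h{M(t,h)}=W+1+\frac{1-h}{2W}+O(W^{-2})=\ln t+\ln\ln t+2+o(1),$$

*and every maximizer on $\mathbb N$ is of the form $\mathbf p_k$ with $k=(1+o(1))ht$.*

In particular, the bound $k^*$ in Theorem 2 is asymptotically sharp. Our last result shows that both shapes occur, and that the change between them takes place at $t\sim e^h/h$.

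**Theorem 5.** *Let $S=\mathbb N$.*

*(i) If $t\le(e^h-2)/\max\{h,5\}$, then $\mathbf q$ is the only maximizer, up to permutation.*

*(ii) For each $\varepsilon>0$ and all sufficiently large $h$, the measure $\mathbf q$ is not a maximizer for any $t\ge(1+\varepsilon)e^h/h$.*

## 3. Proofs

Throughout, $N=t+1$, $f(x)=x(1-x)^t$, and

$$g(x)=f'(x)=(1-x)^{t-1}(1-Nx),\qquad G(x)=-xg'(x)=tx(1-x)^{t-2}(2-Nx).$$

Differentiation gives

$$G'(x)=t(1-x)^{t-3}\,(2-4tx+tNx^2). \tag{2}$$

The atoms of an optimal measure will be zeros of a function of the form

$$\psi(x)=g(x)+\lambda\ln x-\mu,\qquad 0<x<1,$$

with $\lambda\ge0$ and $\mu\in\mathbb R$. Note that $\psi'(x)=(\lambda-G(x))/x$. The proof of Theorem 1 rests on five lemmas, whose purpose is to compare the slopes of $\psi$ at its zeros.

**Lemma 1.** *The set $I=\{x:\psi'(x)\le0\}$ is an interval, possibly empty, and $\psi'<0$ in its interior. The function $\psi$ has at most one zero in $I$ and at most three zeros in all. If it has three zeros $a<b<c$, then $t\ge2$, $\lambda>0$, $b<2/N$, and*

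$$\psi'(a)>0,\qquad\psi'(b)<0,\qquad\psi'(c)>0.$$

**Proof of Lemma 1.** For $t=1$ we have $G(x)=2x$. For $t\ge2$, the function $G$ is positive and strictly log-concave on $(0,2/N)$, vanishes at both endpoints, and is negative on $(2/N,1)$. This proves the first assertion and shows that $I\subseteq(0,2/N]$.

Thus $\psi$ strictly decreases on $I$ and strictly increases on each side of $I$. If there are three zeros, then $a$ and $c$ lie on opposite sides of $I$, and $b$ lies in its interior. The existence of points to the left of $I$ forces $\lambda>0$, and the existence of points to its right forces $t\ge2$. □

**Lemma 2.** *Let $\lambda>0$, and let $x<y$ be zeros of $\psi$.*

*(i) If $t\le2$ or $\psi'(y)<0$, then $\psi'(x)+\psi'(y)>0$.*

*(ii) If $t\ge3$ and $\psi'(x)<0$, then*

$$\frac{\psi'(y)}{|\psi'(x)|}>\frac{3x-y}{3y-x}\cdot\frac{1-x}{1-y}.$$

**Proof of Lemma 2.** Put $w(s)=(1-s)^{\max\{t-2,0\}}$ and $K=\psi'/w$. Then $K$ is an affine function plus $\lambda/(sw(s))$, so it is strictly convex. Since $\int_x^yKw=0$, bounding $K$ by its chord gives

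$$K(x)\int_x^y(y-s)w(s)\,ds+K(y)\int_x^y(s-x)w(s)\,ds>0. \tag{3}$$

(i) As $w$ is non-increasing, the coefficient of $\psi'(x)$ in (3) is at most $(y-x)^2/2$, and that of $\psi'(y)$ is at least $(y-x)^2/2$. Both are positive, and they are equal when $t\le2$. The claim follows.

(ii) Let $\bar s$ be the mean of $s$ on $[x,y]$ with weight $w$. Then $\bar s\le(x+y)/2$, so (3) gives $K(y)>|K(x)|$. That is,

$$\psi'(y)/|\psi'(x)|>w(y)/w(x).$$

Moreover, $K(s)>t(Ns-2)$ and $\int_x^y Kw=0$ imply $\bar s<2/N$. Consequently $z=(t\bar s-1)/(t-1)$ satisfies $z<\bar s/2\le(x+y)/4$.

The derivative of $(1-s)^{t-1}(s-z)$ is $tw(s)(\bar s-s)$, so this function takes the same value at $x$ and at $y$. Therefore

$$\frac{w(y)}{w(x)}=\frac{x-z}{y-z}\cdot\frac{1-x}{1-y}\ge\frac{3x-y}{3y-x}\cdot\frac{1-x}{1-y}.\qquad\square$$

We will need the auxiliary function

$$\Gamma(s)=\frac{e^{2s/3}(1-e^{-s})}{s^2},\qquad s>0.$$

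**Lemma 3.** *The function $\Gamma$ is log-convex, exceeds $3/4$, and increases on $[2.72,\infty)$. The function $s\Gamma(s)$ is increasing, and $\Gamma(s)\le\frac1s+\frac14$ for $s\le1$.*

**Proof of Lemma 3.** The function $s\Gamma(s)=\int_{-1/3}^{2/3}e^{sy}\,dy$ is log-convex, with value $1$ and derivative $1/6$ at $0$. Hence it is increasing, and $\Gamma$ is log-convex. Since $\Gamma(1)<5/4$, convexity gives $s\Gamma(s)\le1+s/4$ for $s\le1$.

The derivative

$$(\ln\Gamma)'(s)=\frac23+\frac1{e^s-1}-\frac2s$$

equals $-0.043\ldots$ at $2.5$, $0.0018\ldots$ at $2.72$, and $0.052\ldots$ at $3$. So the minimum of $\Gamma$ lies in $(2.5,2.72)$. The tangent to $\ln\Gamma$ at $3$ now gives $\Gamma\ge e^{-0.03}\,\Gamma(3)>0.78\,e^{-0.03}>3/4$. □

Whenever $\psi$ has three zeros $a<b<c$, we write

$$A=\ln\frac ba,\qquad C=\ln\frac cb,\qquad T=A+C.$$

**Lemma 4.** *Let $a<b<c$ be zeros of $\psi$.*

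*(i) If $t=2$, then $C^2\psi'(a)+A^2\psi'(c)>T^2|\psi'(b)|$.*

*(ii) If $t\ge3$, then $\dfrac{C^2\psi'(a)}{T^2|\psi'(b)|}\ge\dfrac{\Gamma(T)}{\Gamma(C)}$.*

**Proof of Lemma 4.** Put $\omega(x)=(x-a)(x-b)(x-c)$ and

$$R(x)=\int_0^\infty\frac{d\tau}{(\tau+a)(\tau+b)(\tau+c)(\tau+x)}.$$

Since $\ln x=\int_0^\infty\big(\frac1{\tau+1}-\frac1{\tau+x}\big)d\tau$, the number $R(x)$ is the divided difference of $\ln$ at $a,b,c,x$. Thus $\omega(x)R(x)$ is $\ln x$ minus its quadratic interpolant at $a,b,c$.

(i) Here $g$ is quadratic, so $\psi=\lambda\omega R$. The Cauchy–Schwarz inequality gives $2R'^2<RR''$, which means that $1/R$ is strictly concave. Its second divided difference at $a,b,c$ is therefore negative, and so

$$\frac1{\psi'(a)}+\frac1{\psi'(b)}+\frac1{\psi'(c)}<0.$$

Applying Cauchy–Schwarz once more,

$$T^2\le\big(C^2\psi'(a)+A^2\psi'(c)\big)\Big(\frac1{\psi'(a)}+\frac1{\psi'(c)}\Big)<\frac{C^2\psi'(a)+A^2\psi'(c)}{|\psi'(b)|}.$$

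(ii) Let $\tilde\psi$ be the positive multiple of $\omega R$ with $\tilde\psi'(b)=\psi'(b)$. We first show that

$$\psi'(a)\ge\tilde\psi'(a). \tag{4}$$

The function $\Pi(x)=x\tilde\psi'(x)$ is a quadratic polynomial with signs $+,-,+$ at $a,b,c$. So $\Pi''$ is a positive constant. Put

$$Z(x)=x\big(\tilde\psi'(x)-\psi'(x)\big)=G(x)+\Pi(x)-\lambda.$$

Then $Z(b)=0$. By Rolle's theorem, $Z$ also has zeros $z_1\in(a,b)$ and $z_2\in(b,c)$.

By (2), the polynomial $G'$ has two simple roots $x_0,x_2$ with $0<x_0<2/N<x_2<1$, and all its other roots equal $1$. Hence $G''$ has only real roots, and exactly one of them, say $x_1$, is at most $x_2$. It follows that $G''$ is negative and increasing on $(0,x_1)$, and positive on $(x_1,x_2]$. So on $(0,x_2]$ the function $Z'$ first strictly decreases and then strictly increases, where the first part may be empty.

Suppose that $Z(a)>0$. Then $Z'$ is negative somewhere in $(a,z_1)$ and vanishes somewhere in $(z_1,b)$. Since $b<x_2$, we get $Z'>0$ on $[b,x_2]$. In particular, $\Pi'(x_2)=Z'(x_2)>0$. On $[x_2,1)$ we then have $\Pi'>0$ and $G'\ge0$. Thus $Z$ strictly increases on $[b,1)$, contradicting $Z(z_2)=0$. This proves (4), and hence

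$$\frac{\psi'(a)}{|\psi'(b)|}\ge\frac{c-a}{c-b}\cdot\frac{R(a)}{R(b)}=\frac{1-e^{-T}}{1-e^{-C}}\cdot\frac{R(a)}{R(b)}.$$

It remains to show that $R(a)/R(b)\ge e^{2A/3}$. This ratio is the mean of the decreasing function $(\tau+b)/(\tau+a)$, weighted by the integrand of $R(b)$. By Chebyshev's integral inequality, removing the decreasing factor $1/(\tau+c)$ from the weight cannot increase the mean. Therefore

$$\frac{R(a)}{R(b)}\ge\frac{\int_0^\infty(\tau+a)^{-2}(\tau+b)^{-1}d\tau}{\int_0^\infty(\tau+a)^{-1}(\tau+b)^{-2}d\tau}=\frac{e^A-1-A}{A-1+e^{-A}}.$$

Finally,

$$e^{A/3}(e^A-1-A)-e^A(A-1+e^{-A})=\sum_{j\ge1}d_j\frac{(A/3)^j}{j!},\qquad d_j=4^j-1-3j-(j-1)3^j.$$

Here $d_1=\dots=d_4=0$ and $d_{j+1}=4d_j+9j+(j-4)3^j$. So the sum is non-negative, as required. □

The next lemma handles measures with exactly three atoms.

**Lemma 5.** *Let $t\ge3$, and let $a<b<c$ be zeros of $\psi$ with $a+b+c=1$. Then $\Gamma(T)\ge\Gamma(C)$.*

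**Proof of Lemma 5.** We write $g_t$ for $g$ to show its dependence on $t$.

*Step 1: comparison with $t=3$.* We claim that

$$\frac CA=\frac{g_t(b)-g_t(c)}{g_t(a)-g_t(b)}\le\frac{g_3(b)-g_3(c)}{g_3(a)-g_3(b)}. \tag{5}$$

The equality holds because $a,b,c$ are zeros of $\psi$ and $\lambda>0$. For the inequality, let $t>3$, recall that $b<2/N$, and put $r_t(x)=g_t'(x)/g_t'(b)$. Then

$$\frac{r_t(x)}{r_3(x)}=\frac{\rho(x)}{\rho(b)},\qquad \rho(x)=(1-x)^{t-3}\,\frac{2-Nx}{2-4x}.$$

The function $\rho$ is positive and decreasing on $(0,2/N)$, where $r_3>0$, and also on $(1/2,1)$, where $r_3<0$. On $[2/N,1/2]$ we have $r_t\le0\le r_3$. Hence $r_t>r_3>0$ on $(a,b)$, while on $(b,1)$ the difference $r_t-r_3$ changes sign at most once, from negative to positive.

Next,

$$\int_b^1r_t=\frac{(1-b)(1-Nb)}{t(2-Nb)}.$$

The derivative of the right-hand side with respect to $t$ has the sign of $-tb+(Nb-1)(2-Nb)$. This is clearly negative if $Nb\le1$. If $1<Nb<2$ and $t\ge3$, it is at most $-\frac34+\frac14$. So $\int_b^1(r_t-r_3)\le0$, and the sign pattern gives $\int_b^c(r_t-r_3)\le0$. Since $0<C/A=\int_b^cr_t\big/\int_a^br_t$, we obtain (5).

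*Step 2: an inequality between $C$ and $T$.* Define $v$ by

$$5v=1-4(ab+bc+ca)=(c-a-b)^2-4ab.$$

From $g_3(x)=1-6x+9x^2-4x^3$ one checks that

$$g_3(x)-g_3(x')=5(x'-x)(x''+v)\qquad\text{whenever }\{x,x',x''\}=\{a,b,c\}.$$

By (5) we have $C(g_3(a)-g_3(c))\le T(g_3(b)-g_3(c))$, that is,

$$\frac{C(b+v)}{c-b}\le\frac{T(a+v)}{c-a}. \tag{6}$$

Put

$$B(s)=\frac s{e^s-1},\qquad\beta(C,T)=\frac{B(C)-B(T)}{T-C}.$$

The function $B$ is decreasing and convex, with $B'(0)=-1/2$. So $0<\beta<1/2$, and $\beta$ is non-increasing in each argument.

The two sides of (6) are the values of $B(s)+\frac vc(B(s)+s)$ at $C$ and at $T$. Thus (6) reads $\beta\le\frac vc(1-\beta)$, and in particular $v>0$. This forces $c>a+b$, since otherwise $0\le a+b-c<a$ and $v<0$.

Hence $y=e^{-C}+e^{-T}=(a+b)/c$ is less than $1$, and $v/c<(1-y)^2/(5(1+y))$. We conclude that

$$\beta(C,T)<V(y),\qquad\text{where }\ V(y)=\frac{(1-y)^2}{6+3y+y^2}. \tag{7}$$

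Note that $V$ decreases on $(0,1)$.

*Step 3: conclusion.* Suppose that $\Gamma(T)<\Gamma(C)$. By Lemma 3, $C<2.72$. In the table below, $y_j=e^{-C_j}+e^{-T_j}$ and $C_6=1$, and function values are truncated to four decimals.

| $j$ | $C_j$ | $T_j$ | $\beta(C_j,T_j)$ | $V(y_j)$ | $\Gamma(T_j)$ | $\Gamma(C_{j+1})$ |
|---|---|---|---|---|---|---|
| 1 | 2.72 | 3.0 | 0.1236 | 0.1229 | 0.7801 | 0.7795 |
| 2 | 2.45 | 3.3 | 0.1235 | 0.1204 | 0.7981 | 0.7963 |
| 3 | 2.20 | 3.7 | 0.1202 | 0.1163 | 0.8394 | 0.8360 |
| 4 | 1.90 | 4.4 | 0.1117 | 0.1078 | 0.9586 | 0.9385 |
| 5 | 1.50 | 6.0 | 0.0924 | 0.0891 | 1.5128 | 1.2312 |

Assume that $C<C_j$. If $T\le T_j$, then

$$\beta(C,T)\ge\beta(C_j,T_j)>V(y_j)\ge V(y),$$

contrary to (7). So $T>T_j$. If also $C\ge C_{j+1}$, then the slope of the convex function $\ln\Gamma$ over $[C,T]$ is at least its slope over $[C_{j+1},T_j]$. The latter is positive, contrary to our supposition. So $C<C_{j+1}$.

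After five steps we have $C<1$ and $T>6$. Now $B(C)-B(T)>B(1)-B(6)>0.56$, so (7) gives

$$T(1-e^{-C})^2>3.36.$$

Since $(1-e^{-C})^2<\min\{0.4,C^2\}$, it follows that $T>8$ and $C^2T>3.36$. By Lemma 3, $\Gamma(C)\le\frac5{4C}<\sqrt T$. On the other hand, $\Gamma(s)/\sqrt s$ increases for $s\ge4$, and $\Gamma(8)>3.2>\sqrt8$. Hence $\Gamma(T)>\sqrt T>\Gamma(C)$, a contradiction. □

**Proof of Theorem 1.** We may assume that $\mathbf p$ has two atoms of different sizes. Take any finite set of atoms containing these two, and keep all other entries fixed. The gradients of mass and entropy are then linearly independent, so the first- and second-order Karush–Kuhn–Tucker conditions apply.

The first-order conditions give $\lambda\ge0$ and $\mu$ such that the chosen atoms are zeros of $\psi$. The two distinguished atoms determine $\lambda$ and $\mu$, so all atoms of $\mathbf p$ are zeros of the same $\psi$. By Lemma 1 there are at most three sizes, and the support is finite.

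The second-order conditions say that, for vectors $(d_i)$ indexed by the support,

$$\sum_i\psi'(p_i)d_i^2\le0\qquad\text{whenever}\qquad\sum_id_i=\sum_id_i\ln p_i=0. \tag{8}$$

If a size $x$ occurs twice, then taking $d_i=1$ and $d_j=-1$ on two such atoms gives $\psi'(x)\le0$. By Lemma 1, at most one size is repeated, and if there are three sizes it can only be the middle one. It remains to exclude

$$\mathbf p=(a,\underbrace{b,\dots,b}_{k},c),\qquad a<b<c,\quad k\ge1.$$

Apply (8) to $(C,-T/k,\dots,-T/k,A)$. This gives

$$C^2\psi'(a)+A^2\psi'(c)\le\frac{T^2}k|\psi'(b)|.$$

Lemma 1 excludes $t=1$, and Lemma 4(i) excludes $t=2$. Let $t\ge3$, and put $\gamma=\Gamma(T)/\Gamma(C)$ and $\sigma=\psi'(c)/|\psi'(b)|>0$. By Lemma 4(ii),

$$\gamma+\frac{A^2}{T^2}\,\sigma\le\frac1k. \tag{9}$$

For $k=1$ this contradicts Lemma 5.

Let $k\ge2$, so that $\gamma<1/2$. By Lemma 3, $\Gamma(C)>2\Gamma(T)>3/2>\Gamma(1)$. The convexity of $\Gamma$ then forces $C<1$. Put $u=e^C-1\in(0,2)$. Using $1/C\le1/u+1/2$ and Lemma 3, we get

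$$\frac1\gamma\le\frac43\,\Gamma(C)\le\frac43\Big(\frac1u+\frac34\Big),\qquad\text{so that}\qquad\frac\gamma{1-\gamma}\ge\frac{3u}4.$$

Since $s\Gamma(s)$ increases, $\gamma>C/T$, that is, $A/T>1-\gamma$. Thus (9) yields

$$k\sigma\le\frac{1-2\gamma}{(1-\gamma)^2}=1-\Big(\frac\gamma{1-\gamma}\Big)^2\le1-\frac{9u^2}{16}. \tag{10}$$

On the other hand, $c=(1+u)b$ and $1-c<(k+1)b$. So Lemma 2(ii) gives

$$k\sigma>\frac{2-u}{2+3u}\cdot k\Big(1+\frac u{k+1}\Big)\ge\frac{2(2-u)(3+u)}{3(2+3u)}. \tag{11}$$

Together, (10) and (11) imply

$$6-11u+\tfrac{11}8u^2+\tfrac{81}{16}u^3<0.$$

The tangent lines at $u=0.8$ give $u^2\ge1.6u-0.64$ and $5u^3\ge9.6u-5.12$. The left-hand side is therefore at least $0.24+0.2u>0$. This contradiction completes the proof. □

**Proof of Theorem 2.** By [3, Proposition 1 and Theorem 2], maximizers exist and have entropy $h$. By Theorem 1, each of them is $\mathbf q$ or some $\mathbf p_k$.

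For real $k\ge m$, let $c\ge1/(k+1)$ solve $\mathcal H_k(c)=h$, and put

$$b=\frac{1-c}k,\qquad C=\ln\frac cb,\qquad\Phi(k)=f(c)+kf(b).$$

The function $\Phi$ is continuous, and it equals $\mathbb E_{\mathbf p_k}U_t$ at the integers. It suffices to show that $\Phi'(k)<0$ for $k>\max\{m,ht+1\}$.

For $k>m$ we have $C>0$, and implicit differentiation gives $dc/dk=b/C$. Therefore

$$\frac Cb\,\Phi'(k)=Ctb(1-b)^{t-1}-g(b)+g(c)=(1-b)^{t-1}\big(tb(1+C)+b-1\big)+g(c). \tag{12}$$

Suppose first that $c\le1/t$. On $(0,1/t)$ we have $G(x)>tx(1-x)^{t-1}$, and the latter function increases there. Hence

$$g(b)-g(c)=\int_b^cG(x)\frac{dx}x>Ctb(1-b)^{t-1},$$

so that $\Phi'(k)<0$.

Suppose now that $c>1/t$, so that $g(c)<0$. The entropy constraint reads $h=(1-c)C-\ln c$, whence $h\ge(1-c)(1+C)$. Consequently

$$tb(1+C)+b\le\frac{ht+1}k<1,$$

and again $\Phi'(k)<0$. □

**Proof of Theorem 3.** Let $D$ be the supremum of $\mathbb E_{\mathbf p}U_t-\lambda H(\mathbf p)$ over all measures on $\mathbb N$. A point mass shows that $D\ge0$, so only measures with $H\le1/\lambda$ matter. The non-increasing ones among these form an $\ell_1$-compact set on which $\mathbb E_{\mathbf p}U_t$ is continuous [3, Lemmas 1 and 2]. As $H$ is lower semicontinuous, $D$ is attained. We must show that every maximizer $\mathbf p$ is uniform.

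Suppose that $\mathbf p$ is not uniform. Moving mass between two atoms shows that all atoms are zeros of $\psi$ for some $\mu$, and that $\psi'(p_i)+\psi'(p_j)\le0$ for any two atoms with $i\ne j$.

Let $b<c$ be any two atom sizes. Lemma 2(i) gives $t\ge3$ and $\psi'(c)\ge0$. Then $\psi'(b)\le0$, so Lemma 1 gives $\psi'(c)>0$, and hence $\psi'(b)<0$. It follows that $\mathbf p$ consists of one atom $c$ and $k\ge1$ atoms $b$.

Put $\varphi(x)=f(x)+\lambda x\ln x-Dx$. The sum of $\varphi$ over the atoms of any finitely supported measure is at most $0$, and $\varphi(c)+k\varphi(b)=0$. Since $\varphi'-\psi$ is constant, $\varphi'(b)=\varphi'(c)$. On $[b,1]$, the function $\varphi'$ first strictly decreases and then strictly increases, with its turning point in $(b,c)$.

We claim that $\varphi(b)>0$. Otherwise $\varphi(c)\ge0\ge\varphi(1)$, and strict convexity on $[c,1]$ gives $\varphi'(c)<0$. Then $\varphi'<0$ on $[b,c]$, so $\varphi(c)<\varphi(b)\le0$, a contradiction.

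Next we claim that $c\le2b$. Otherwise $b<c-b<c<1$, and $\theta(x)=\varphi(x)+(1-x)\varphi(b)/b$ satisfies

$$\theta(b)>0,\qquad\theta(c-b)=\varphi(c-b)+(k+1)\varphi(b)\le0,\qquad\theta(c)=0,\qquad\theta(1)\le0.$$

So $\theta'$ takes a negative, a non-negative and a non-positive value, in this order. The shape of $\varphi'$ makes this impossible.

Moving mass from $c$ equally to the other atoms gives $k\psi'(c)\le|\psi'(b)|$. Since $c\le2b$, Lemma 2(ii) gives $\psi'(c)>|\psi'(b)|/5$. Hence $k\le4$ and $b\ge1/6$.

The derivative of $\chi(x)=(1-x)^t/\ln(1/x)$ has the sign of

$$1-\frac{tx\ln(1/x)}{1-x}. \tag{13}$$

This expression decreases in $x$, and for $t\ge3$ it is negative at $1/6$. Thus $\chi(1/6)\ge\chi(b)$. Now

$$\varphi(x)/x=(\chi(x)-\lambda)\ln(1/x)-D$$

and $D\ge0$, so $\varphi(b)>0$ implies $\varphi(1/6)>0$. The uniform measure on six points then contradicts the definition of $D$. □

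**Proof of Corollary 1.** For $\lambda=\lambda_t$, the maximum in Theorem 3 is $0$, and it is attained at some $j\ge2$. This proves the first assertion.

For large $t$, the function $\chi$ is maximal at the zero $x$ of (13), which satisfies $x\sim1/(t\ln t)$. At this point

$$1/\chi(x)=\ln(1/x)+1+o(1)=\ln t+\ln\ln t+1+o(1).$$

Rounding $1/x$ to an integer changes $x$ by $O(x^2)$, and so changes $1/\chi(x)$ by $o(1)$. □

**Proof of Theorem 4.** By [3, Theorem 4], $M(t,h)\ge h/(2\ln t)$ for large $t$. Since $f\le1/t$, a maximizer has at least $ht/(2\ln t)$ atoms. For large $t$ it is therefore some $\mathbf p_k$ with $k>m+1$. We use the notation of the proof of Theorem 2, and put $s=1-c$.

As $\Phi(k)\ge\Phi(k\pm1)$, there is a point $\kappa\in(k-1,k+1)$ with $\Phi'(\kappa)=0$. Throughout this interval,

$$b=O\Big(\frac{\ln t}t\Big),\qquad s\le\frac h{\ln(1/b)}=O\Big(\frac1{\ln t}\Big),\qquad C\to\infty.$$

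Since $|g|\le1$, Equation (12) gives $\Phi'=O(b)$ there. Hence $M(t,h)=\Phi(\kappa)+O(\ln t/t)$.

From now on, $b,c,s$ and $C$ are evaluated at $\kappa$. We have $|g(c)|\le ts^{t-1}$, so (12) gives $tb(1+C)=1+O(\ln t/t)$. Put $X=1+\ln(1/b)$. Since $1+C=X+O(s)$ and $W\sim\ln t$, we obtain

$$tbX=1+O(W^{-2}).$$

Taking logarithms, $X-\ln X=1+\ln t+O(W^{-2})$. Thus $X=W+O(W^{-2})$ and $tb=W^{-1}+O(W^{-3})$.

The entropy constraint gives $h/s=X-s/2+O(s^2)$. Therefore

$$\frac hs=W-\frac h{2W}+O(W^{-2}),\qquad(1-b)^{-t}=1+\frac1W+\frac1{2W^2}+O(W^{-3}).$$

In $\Phi(\kappa)=s(1-b)^t+cs^t$ the second term is exponentially small. Multiplying the two expansions thus gives the formula for $h/M(t,h)$. Finally, $W=\ln t+\ln\ln t+1+o(1)$ and $\kappa=s/b\sim ht$. □

**Proof of Theorem 5.** We use the bound

$$\mathcal H_k(c)\le c\ln(e/c)+(1-c)\ln k. \tag{14}$$

(i) The hypothesis gives $m\ge ht+1$ and $m>5t$. So $k^*=m$, and the only candidates are $\mathbf q$ and $\mathbf p_m$.

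Suppose that $\mathbf p_m\ne\mathbf q$ is a maximizer, with atom sizes $b<c$. Since $h>\ln m$, inequality (14) gives $c<e/m<0.55/t$. By (2), $G$ is then strictly increasing on $(0,c]$. As $b$ is repeated, (8) gives $G(b)\ge\lambda$. Hence $\psi'<0$ on $(b,c]$, contradicting $\psi(b)=\psi(c)$.

(ii) Put $y=te^{-h}\ge(1+\varepsilon)/h$. The largest atom of a measure of entropy $h$ is at least $e^{-h}$, so

$$\mathbb E_{\mathbf q}U_t\le e^{-y}+1/t.$$

Suppose first that $y\le h/2$. Fix $z>0$ with $(1+\varepsilon)(1-e^{-z})>z$. Let $\mathbf p$ consist of one atom $c=z/h$ and $k$ equal atoms, where $k$ is the largest integer for which the right-hand side of (14) is at most $h$. As $h\to\infty$, we have $\ln k=h+z+o(1)$. Since $\mathbb E_{\mathbf p}U_t\ge(1-c)(1-1/k)^t$, we get, uniformly in $t$,

$$y+\ln\mathbb E_{\mathbf p}U_t\ge y\big(1-e^{-z}-o(1)\big)-\frac{z+o(1)}h\ge\frac\delta h$$

for some $\delta=\delta(\varepsilon)>0$. For large $h$ it follows that

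$$\mathbb E_{\mathbf p}U_t-e^{-y}\ge\frac\delta h\,e^{-h/2}>he^{-h}>\frac1t.$$

Suppose now that $y>h/2$ and $h>25$, so that $h<\ln t<3y$. Let $\mathbf p$ consist of $t$ equal atoms of total mass $s=(h-1)/\ln t$ and one atom $1-s$. Then $H(\mathbf p)\le\ln2+s\ln t<h$, and

$$\mathbb E_{\mathbf p}U_t\ge s\Big(1-\frac1t\Big)^t\ge\frac{h-1}{12y}>\frac2y>e^{-y}+\frac1t.$$

In both cases $\mathbf q$ is not a maximizer. □
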